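# Restless Brownian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a bandit with $d$ independent arms having the same dynamics, $m$ of which are pulled at each instant. A pulled arm pays the increments of a Brownian motion whose drift is either $0$ or $\mu>0$. The drift is hidden, and it is a Markov chain that keeps running whether or not the arm is pulled. Gittins' index theorem therefore does not apply. We prove that it is nevertheless exactly optimal to follow the leaders, that is, to pull the $m$ arms most likely to have drift $\mu$. This holds for all $d$, $m$ and $\mu$, all transition rates, all prior probabilities in $(0,1)$, and all time horizons simultaneously. The rule is realized as a weak solution of its feedback equation, and under discounting every optimal strategy obeys it. The proof rests on a formula for the value of information as a discounted local time.

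**Key words:** restless bandits, multiple plays, Wonham filter, optimal switching, local time

**AMS Subject Classification:** Primary 93E20, Secondary 60J65, 93E11

## 1 Introduction.

Fix integers $1\le m<d$ and constants $\alpha,\beta\ge0$ and $\mu>0$. Let $\theta_1,\dots,\theta_d$ be independent Markov chains on $\{0,1\}$, each jumping from $0$ to $1$ at rate $\alpha$ and from $1$ to $0$ at rate $\beta$. Arm $i$ is *good* when $\theta_i=1$, and it is initially good with probability $x_i\in(0,1)$. The gambler never sees the chains. While arm $i$ is pulled, its cumulative payoff $Y_i$ evolves as a Brownian motion with drift $\mu\theta_i$.

We make this precise by a change of measure. Put
$$\mathcal U=\{u\in[0,1]^d: u_1+\dots+u_d=m\}.$$
A *strategy* consists of a filtered probability space $(\Omega,(\mathcal G_t),\mathbf P^0)$, a progressively measurable $\mathcal U$-valued process $u$, and continuous martingales $Y_1,\dots,Y_d$, starting at zero, such that
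$$\langle Y_i\rangle_t=T_i(t):=\int_0^tu_i(s)\,ds,\qquad \langle Y_i,Y_j\rangle=0\quad(i\ne j).\tag{1.1}$$
We denote the strategy by $T$. The multi-parameter switching strategies of Mandelbaum and Vanderbei [MV93] are examples, with $Y_i=B^i_{T_i}$ for independent Brownian motions $B^i$ (see [MSV90], Section 3.1).

Adjoin the chains $\theta_i$ independently, and put
$$\Lambda^i_t=\exp\Big(\mu\int_0^t\theta_i\,dY_i-\frac{\mu^2}{2}\int_0^t\theta_i\,dT_i\Big).$$
On events up to time $t$, the physical measure $\mathbf P$ has density $\prod_i\Lambda^i_t$ with respect to $\mathbf P^0$. The expected total payoff up to time $\tau$ is then $\mu J_\tau(T)$, where
$$J_\tau(T)=\mathbf E\int_0^\tau\theta(t)\cdot dT(t).$$
For $\lambda>0$, the discounted reward is
$$\int_0^\infty e^{-\lambda t}\,\mathbf E[\theta(t)\cdot u(t)]\,dt=\int_0^\infty\lambda e^{-\lambda\tau}J_\tau(T)\,d\tau.\tag{1.2}$$

The *belief* about arm $i$ is $\pi_i(t)=\mathbf P(\theta_i(t)=1\mid\mathcal G_t)$. Let $M(x)$ be the sum of the $m$ largest coordinates of $x$. A strategy *follows the leaders* if, almost surely,
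$$u(t)\cdot\pi(t)=M(\pi(t))\quad\text{for almost every }t.$$
Such a strategy maximizes the current reward rate and takes no account of what a pull may reveal.

(1.3) **Theorem** *For all $1\le m<d$, $\alpha,\beta\ge0$, $\mu>0$ and $x\in(0,1)^d$, the following hold.*

1. *There is a strategy that follows the leaders.*
2. *Every such strategy maximizes $J_\tau$ for all $\tau\ge0$ simultaneously. Under it, for almost every $t$, the set of $m$ arms with the largest beliefs is unique and $u(t)$ is its indicator.*
3. *For each $\lambda>0$, a strategy maximizes the discounted reward if and only if it follows the leaders.*

Existence in part 1 is in the weak sense, since the probability space is part of the strategy. By part 2, however, the decisions are a function of the observations. We shall also see that following the leaders at the points of a fine time grid is asymptotically optimal.

Karatzas [Kar84], Mandelbaum [Man87], and Mandelbaum and Vanderbei [MV93] showed that Brownian and diffusion bandits are solved by following the leader among Gittins indices. That theory needs a single play and idle arms that stay frozen. With several plays, the index rule is optimal only under special conditions (see [PT99]). Bandits whose idle arms move were named *restless* by Whittle [Whi88]. His index rule for them need not be optimal, even asymptotically [WW90].

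The closest earlier results concern hidden two-state chains in discrete time, a standard model for access to communication channels. When a pull reveals the state *exactly* and the chains are identical and positively correlated, following the leaders is optimal. This was proved for two arms in [ZKL08], for any number of arms in [ALJZK09], and for several plays in [AL09]. Exact observation reduces the rule to the rotation of a list, and those proofs rely on this structure.

For noisy observations, Liu, Zhao and Krishnamachari [LZK10] proved optimality for two arms under a bound on the error probability, and conjectured it for more arms. Later work gives sufficient conditions on the parameters for optimality [WCLA13] or for indexability [MMG18]. Theorem (1.3) settles the continuous-time Gaussian form of this question, for any number of arms and plays and with no condition on the noise level, the rates or the discount. We make no claim about the discrete-time model. The Brownian restless bandits of Slivkins and Upfal [SU08] are a different model, studied there through regret bounds.

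The difficulty is that information goes stale at a rate that depends on the belief, and the dependence is not monotone in general. Pulls therefore cannot be interchanged, and a trailing arm may be more informative than a leading one. We must show that this advantage never exceeds the loss in current reward.

Section 2 contains a verification theorem. Section 3 constructs a convex function associated with a single arm. Section 4 expresses the value of information through a lattice version of the local time that describes switching in [MV93]. These are combined in Section 5 to solve the Hamilton-Jacobi-Bellman equation. Section 6 constructs the strategy.

## 2 The Dynamic Programming Equation.

For real $x$, put
$$\kappa=\alpha+\beta,\qquad b(x)=\alpha(1-x)-\beta x,\qquad\sigma(x)=\mu x(1-x).$$
We first recall Wonham's filter [Won65]. The unnormalized probabilities $p_i=\mathbf E^0[\theta_i\Lambda^i\mid\mathcal G_t]$ and $q_i=\mathbf E^0[(1-\theta_i)\Lambda^i\mid\mathcal G_t]$ satisfy
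$$dp_i=(\alpha q_i-\beta p_i)\,dt+\mu p_i\,dY_i,\qquad dq_i=(\beta p_i-\alpha q_i)\,dt.$$
Since the chains are independent under $\mathbf P^0$, we have $\pi_i=p_i/(p_i+q_i)$, and the density of $\mathbf P$ on $\mathcal G_t$ is $\prod_i(p_i+q_i)$. The log-odds $\xi_i=\log(p_i/q_i)$ satisfy
$$d\xi_i=\big[\alpha(1+e^{-\xi_i})-\beta(1+e^{\xi_i})\big]dt+\mu\,dY_i-\tfrac12\mu^2\,dT_i.\tag{2.1}$$
The bracket is nonincreasing in $\xi_i$. Hence (2.1) has a unique global solution for each continuous path $(Y,T)$, and this solution depends continuously on the path under locally uniform convergence. In particular, beliefs stay in $(0,1)$.

By Itô's formula,
$$d\pi_i=b(\pi_i)\,dt+\sigma(\pi_i)\,(dY_i-\mu\pi_i\,dT_i).\tag{2.2}$$
By Girsanov's theorem, the processes $Y_i-\mu\int\pi_i\,dT_i$ are $(\mathcal G_t,\mathbf P)$-martingales with the brackets (1.1).

Let $\varphi_t$ be the flow of $\dot x=b(x)$ on $\mathbb R$. It is affine, with slope $e^{-\kappa t}$. We remove the drift from (2.2) by setting $Z_i(t)=\varphi_t^{-1}(\pi_i(t))$. The $Z_i$ are orthogonal martingales with $Z(0)=x$ and
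$$d\langle Z_i\rangle=2a(t,Z_i)u_i\,dt,\qquad a(t,z)=\tfrac12e^{2\kappa t}\sigma(\varphi_t(z))^2.$$
Fix a horizon $\tau>0$, and let
$$O=\{(t,z)\in[0,\tau]\times\mathbb R^d:\varphi_t(z_i)\in(0,1)\text{ for all }i\}.$$
For each set $S$ of $m$ arms, let
$$\mathcal M_S=\{(t,z)\in O:\min_{i\in S}z_i>\max_{j\notin S}z_j\}.$$
The Hamilton-Jacobi-Bellman equation is
$$\partial_tw+\max_{u\in\mathcal U}\sum_iu_iA_i=0,\qquad A_i=\varphi_t(z_i)+a(t,z_i)\,\partial_i^2w.\tag{2.3}$$
The two terms of $A_i$ are the reward from pulling arm $i$ and the value of the information so obtained.

(2.4) **Theorem** *Let $w$ be bounded and continuous on $O$, with $w(\tau,\cdot)=0$. Suppose that the distributional derivatives $\partial_tw$ and $\partial_i^2w$ are functions bounded on compact subsets of $O$. Suppose also that, for each $S$,*
$$\partial_tw+\sum_{i\in S}A_i=0\quad\text{and}\quad\min_{i\in S}A_i\ge\max_{j\notin S}A_j\qquad\text{a.e. on }\mathcal M_S.\tag{2.5}$$
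*Then $J_\tau(T)\le w(0,x)$ for every strategy, with equality if $T$ follows the leaders.*

**Proof.** We begin with ties. The occupation density formula gives
$$\int_0^\tau1_{\{Z_i=Z_j\}}\,d\langle Z_i-Z_j\rangle=0,\qquad i\neq j.$$
Since $a>0$, an arm that is tied with another has $u_i=0$, apart from a null set of times.

Suppose that $T$ follows the leaders. If the $m$th and $(m+1)$st largest beliefs coincide, every maximizer of $u\cdot\pi$ gives positive weight to one of the arms at that level. Hence, for almost every $t$,
$$(t,Z(t))\in\mathcal M_S\ \text{ and }\ u(t)=1_S\quad\text{for some }S.\tag{2.6}$$

Now let $w^\epsilon$ be a mollification of $w$ that averages over later times only, and put
$$F^\epsilon(t,z,u)=\partial_tw^\epsilon+\sum_iu_i\big(\varphi_t(z_i)+a(t,z_i)\partial_i^2w^\epsilon\big).$$
The coefficients are continuous and $\partial_i^2w$ is locally bounded. Thus $F^\epsilon$ differs from the mollification of $\partial_tw+\sum_iu_iA_i$ by $o(1)$, uniformly in $u\in\mathcal U$ and on compact subsets of $O\cap\{t<\tau\}$. The sets $\mathcal M_S$ cover almost all of $O$, so (2.5) shows that $F^\epsilon$ is uniformly bounded and at most $o(1)$ on these compact sets. It also shows that $F^\epsilon(t,z,1_S)\to0$ on $\mathcal M_S\cap\{t<\tau\}$.

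Let $\zeta$ be the minimum of a time $\tau'<\tau$ and the exit time of $\pi$ from $(\eta,1-\eta)^d$. For any strategy, Itô's formula gives
$$\mathbf E\Big[w^\epsilon(\zeta,Z(\zeta))+\int_0^\zeta u\cdot\pi\,dt\Big]=w^\epsilon(0,x)+\mathbf E\int_0^\zeta F^\epsilon(t,Z,u)\,dt.$$
As $\epsilon\to0$, the last term has nonpositive upper limit. Under (2.6) it tends to zero, by bounded convergence. Finally let $\eta\downarrow0$ and $\tau'\uparrow\tau$, and use $J_\tau(T)=\mathbf E\int_0^\tau u\cdot\pi\,dt$. □

## 3 An Associated Single-Arm Problem.

In this section $x$ is a point of $(0,1)$. The logarithmic derivative $\partial_t\log a(t,z)$ equals $\rho(\varphi_t(z))$, where
$$\rho(x)=2\kappa+\frac{2b(x)\sigma'(x)}{\sigma(x)}=2\alpha\frac{1-x}{x}+2\beta\frac{x}{1-x}\ \ge0.\tag{3.1}$$
This will turn out to be the rate at which information goes stale. Let
$$Lf=\tfrac12\sigma^2f''+bf'$$
be the generator of the belief about an arm that is always pulled.

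(3.2) **Lemma** *If $\beta>0$, there is a smooth function $h$ on $(0,1)$ with*
$$Lh=\rho h,\qquad h>0,\qquad h'<0,\qquad h''\ge0.$$

**Proof.** Put
$$e(x)=\exp\int_{1/2}^x\frac{2b}{\sigma^2},\qquad\nu=\frac{2e}{\sigma^2}.$$
Then $e'=b\nu$ and $Lf=(ef')'/\nu$. Since $b(1)=-\beta<0$, both $e$ and $\nu$ tend to zero at $1$. Define
$$P_0(x)=\int_x^1\nu(y)\,dy,\qquad P_1(x)=\int_x^1(y-x)\nu(y)\,dy,\qquad h=P_1/e.$$
Integrating $e'=b\nu$ from $x$ to $1$ gives $e=\kappa P_1-bP_0$. Thus $0<h\le(1-x)/|b|$ near $1$, and so $h(1-)=0$.

Next, $eh'=-P_0-2bP_1/\sigma^2$. Differentiating and dividing by $\nu$, we get
$$Lh=1+\frac{bP_0}{e}-\Big(b'-\frac{2b\sigma'}{\sigma}\Big)h=\kappa h+\Big(\kappa+\frac{2b\sigma'}{\sigma}\Big)h=\rho h.$$
In particular, $eh'$ is strictly increasing. If $h'$ were nonnegative at some point, $h$ would increase from there on, contradicting $h(1-)=0$. So $h'<0$.

For convexity, fix $x_0$ and put
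$$f(x)=1-x-\frac{h(x)}{|h'(x_0)|}.$$
Then $f'(x_0)=0$, $f(1-)=0$ and $Lf=\rho\,(f-g)$, where
$$g(x)=1-x+\frac{b(x)}{\rho(x)}=\frac{1-x}{2}+\frac12\,\frac{\alpha(1-x)^2}{\alpha(1-x)^2+\beta x^2}.$$
The function $g$ is positive and decreasing.

Suppose that $f(x_0)>g(x_0)$. To the right of $x_0$, and for as long as $f>g$, the function $ef'$ increases from zero, so $f$ increases. The inequality $f>g$ therefore persists up to $1$, and $f(1-)>0$. This is a contradiction. Hence $\frac12\sigma(x_0)^2f''(x_0)=Lf(x_0)\le0$, which says that $h''(x_0)\ge0$. □

Informally, $h(x)/|h'(y)|$ is the value of information about an arm with belief $x$ when an unlimited reserve of arms is held at level $y\le x$. We shall use a modification of $h$ as a barrier. Since it will be applied on a lattice, we state its properties with second differences. For a function $\psi$ and $\varepsilon>0$, write
$$R_\varepsilon(x)=\rho(x)\psi(x)-b(x)\psi'(x)-\frac{\sigma(x)^2}{2\varepsilon^2}\big[\psi(x+\varepsilon)-2\psi(x)+\psi(x-\varepsilon)\big].$$

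(3.3) **Theorem** *There is a positive convex function $\psi$ on $(0,1)$, whose derivative is negative and locally Lipschitz, with the following properties.*

1. *The nondecreasing function $k=1/|\psi'|$ is such that $k(\varphi_t(x))$ is nonincreasing in $t$.*
2. *As $\varepsilon\to0$, uniformly for $x\le y$ in compact subsets of $(0,1)$,*
$$R_\varepsilon(x)\ge-o(1),\qquad R_\varepsilon(x)-R_\varepsilon(y)\ge\big(\rho(x)-\rho(y)\big)^+\psi(y)-o(1).\tag{3.4}$$

**Proof.** Write $R=\rho\psi-L\psi$. On an interval where $\psi$ is affine and decreasing,
$$R'=\rho'\psi+(\rho+\kappa)\psi'\le\rho'\psi.\tag{3.5}$$

*Case $\alpha\ge\beta$.* Take $\psi(x)=1-x$. Then $k=1$ and
$$R_\varepsilon=R=2\alpha/x-3\alpha+\kappa x.$$
This function is nonincreasing, and $R(1)=\beta\ge0$. Together with (3.5), this gives $-R'\ge(-\rho')^+\psi$. Integrating from $x$ to $y$, and using that $\psi$ decreases, we obtain (3.4).

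*Case $\alpha=0<\beta$.* Take $\psi=h$. Then $R=0$, $\rho$ is increasing and $b\le0$, so both properties hold.

*Case $0<\alpha<\beta$.* Let $c=\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$. The function $\rho$ decreases on $(0,c]$ and increases on $[c,1)$. Let $\psi$ equal $h$ on $[c,1)$, and the tangent to $h$ at $c$ on $(0,c]$. Since $k$ is constant on $(0,c]$ and $b\le0$ on $[c,1)$, property 1 holds.

We have $R=0$ on $(c,1)$, and
$$r:=R(c-)=\tfrac12\sigma(c)^2h''(c)\ge0.$$
Thus $R=R_0+r1_{(0,c]}$, where $R_0$ is continuous and vanishes on $[c,1)$. By (3.5), $-R_0'\ge(-\rho')^+\psi$ on both sides of $c$. So $R_0$ satisfies (3.4) with no error term.

Finally, the second difference quotient of $\psi$ is the average of $\psi''$ against a triangular kernel of width $2\varepsilon$, and $\psi''$ is continuous apart from its jump at $c$. Therefore
$$R_\varepsilon=R_0+r\chi_\varepsilon+o(1)$$
locally uniformly, where $\chi_\varepsilon$ is the corresponding average of $1_{(-\infty,c]}$. Since $\chi_\varepsilon$ is nonnegative and nonincreasing, (3.4) follows. □

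## 4 A Formula for the Value of Information.

We approximate the martingales $Z_i$ by random walks, as in the Markov chain approximation method of [KD01]. Fix $\delta\in(0,1]$. At time $t\in[0,\tau]$, a state $n\in\mathbb Z^d$ stands for the beliefs $x_i=\varphi_t(\delta n_i)$. Neighboring beliefs are $\varepsilon_t=\delta e^{-\kappa t}$ apart. Put
$$\gamma(t,n_i)=\frac{\max(\sigma(x_i),\delta)^2}{2\varepsilon_t^2},\qquad Q_if(n)=\gamma(t,n_i)\big[f(n+e_i)-2f(n)+f(n-e_i)\big],$$
where $e_i$ is the $i$th unit vector.

For fixed $\delta$ the rates are bounded, and $\partial_t\log\gamma(t,n_i)=\rho_\delta(x_i)$ for almost every $t$. Here $\rho_\delta=\rho$ where $\sigma>\delta$, and $\rho_\delta=2\kappa$ elsewhere, so that $\rho_\delta$ is bounded and nonnegative. All the functions below grow at most linearly in $n$, which justifies the use of Dynkin's formula.

Call a set $S$ of $m$ coordinates *leading* if $\min_{i\in S}n_i\ge\max_{j\notin S}n_j$. Consider the chain $N$ in which the coordinates of a leading set move according to their generators $Q_i$ and the others stay fixed. Let $X$ be its belief process, and put
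$$W(t,n)=\mathbf E_{t,n}\int_t^\tau M(X(s))\,ds,\qquad I_i=Q_iW.$$
The law of the unordered configuration does not depend on how ties are broken. So $W$ is symmetric in $n$, and in particular $I_i=I_j$ when $n_i=n_j$. The backward equation is
$$\partial_tW+H=0,\qquad H=\sum_{l\in S}(x_l+I_l),\tag{4.1}$$
for any leading set $S$.

It is convenient to relabel the arms so that $\{1,\dots,m\}$ is always leading. We call such states *sorted*, the first $m$ coordinates *active*, and the others *idle*. Let $\bar n=\max_{j>m}n_j$, and let $\bar x$ be the corresponding belief. In the *sorted chain*, when an active coordinate at level $\bar n$ is due to step down, it stays where it is and the first idle coordinate at level $\bar n$ steps down instead. The unordered configuration has the same law as before. Idle coordinates never increase.

Let $\mathcal Q$ be the generator of the sorted chain, and define
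$$\ell_i(t,n)=\varepsilon_t\,\gamma(t,n_i)\,1_{\{i\le m,\ n_i=\bar n\}}.$$
For active $i$, the integral of $\ell_i$ is the lattice local time of reflection at the highest idle belief.

(4.2) **Theorem** *Let $n$ be sorted. If $i$ is active, or is idle and strictly below every active coordinate, then for almost every $t$*
$$\partial_tI_i+\mathcal QI_i=\rho_\delta(x_i)I_i-\ell_i.\tag{4.3}$$
*Consequently, for active $i$ and with expectation taken along the sorted chain,*
$$I_i(t,n)=\mathbf E_{t,n}\int_t^\tau\exp\Big(-\int_t^s\rho_\delta(X_i(s'))\,ds'\Big)\,\ell_i(s,N(s))\,ds.\tag{4.4}$$
*All the $I_i$ are nonnegative. There is a constant $C$, independent of $\delta$, such that $I_i\le C$ and $|W|\le C$ whenever all beliefs lie in $[0,1]$.*

**Proof.** Differentiating $I_i=Q_iW$ and using (4.1), we get
$$\partial_tI_i=\rho_\delta(x_i)I_i-Q_iH.\tag{4.5}$$
The set $\{1,\dots,m\}$ is still leading at $n\pm e_i$, with one exception. If $i$ is active and $n_i=\bar n$, then at $n-e_i$ the coordinate $i$ must be replaced by an idle $j$ with $n_j=\bar n$.

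The operators $Q_l$ commute with one another and annihilate the affine functions $x_l$. Hence
$$Q_iH=\sum_{l\le m}Q_lI_i+\gamma(t,n_i)1_{\{i\le m,\,n_i=\bar n\}}\big[\varepsilon_t+I_j(n-e_i)-I_i(n-e_i)\big].$$
By symmetry, $I_j(n-e_i)=I_i(n-e_j)$. So the last term contributes $\ell_i$ and turns the downward step of coordinate $i$ into the corresponding step of the sorted chain.

Now consider an active $l\ne i$ at level $\bar n$, and let $j$ be the idle coordinate that steps down in its place. Our assumption on $i$ implies that $j\ne i$. Therefore $I_i(n-e_l)=I_i(n-e_j)$, and no correction is needed for this step. Altogether $Q_iH=\mathcal QI_i+\ell_i$, and (4.5) becomes (4.3).

Since $I_i(\tau,\cdot)=0$, Dynkin's formula gives (4.4). For idle $i$, apply (4.3) until $i$ is first level with an active coordinate $l$, or until $\tau$. In the former case $I_i=I_l$ at that time, and (4.4) applies. It follows that, for every $i$,
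$$0\le I_i(t,n)\le\sum_{l\le m}\mathbf E_{t,n}\int_t^\tau\ell_l\,ds\le\sum_{l\le m}\mathbf E_{t,n}\big[\delta N_l(\tau)-\delta n_l\big].$$
The last inequality holds because $\delta N_l$ has drift $e^{\kappa s}\ell_l$ in the sorted chain.

In the unsorted chain, each $\delta N_l$ is a martingale whose variance rate is bounded independently of $\delta$. If the initial beliefs lie in $[0,1]$, then $|\delta n_l|\le e^{\kappa\tau}$. Hence $\mathbf E\sum_l|\delta N_l(s)|$, which is the same for the two chains, is bounded independently of $\delta$. This bounds both $I_i$ and $W$. □

## 5 Solving the Hamilton-Jacobi-Bellman Equation.

The next theorem is the main estimate. It bounds the informational advantage of a trailing arm by an increment of the convex function of Theorem (3.3).

(5.1) **Theorem** *At a sorted state, put $K_j=k(x_j\wedge\bar x)$. The following hold as $\delta\to0$, uniformly in $t\in[0,\tau]$ and for beliefs in compact subsets of $(0,1)^d$.*

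1. *For every $j$,*
$$I_j\le K_j\psi(x_j)+o(1).$$
2. *If $i$ is active and $x_j\le x_i$, then*
$$I_j-I_i\le K_j\big(\psi(x_j)-\psi(x_i)\big)+o(1).$$

**Proof.** Run the sorted chain from $(t,n)$, and let $\bar X$ be its highest idle belief. The *drift* of a process $f(s,N(s))$ means $\partial_sf+\mathcal Qf$.

*Localization.* Let $\zeta$ be the exit time of $X$ from $(\eta,1-\eta)^d$. The function $V(x)=-\sum_l\log(x_l(1-x_l))$ is symmetric, so its drift can be computed in the unsorted chain. We have $\frac12\sigma(x_l)^2\partial_l^2V\le\mu^2/2$ and $b(x_l)\partial_lV\le\kappa$. For fixed $\eta$, the drift of $V(X)$ before $\zeta$ is thus at most $d(\mu^2+\kappa)+o(1)$. Therefore
$$\mathbf P_{t,n}(\zeta\le\tau)\le\frac{V(x)+d(\mu^2+\kappa)\tau+o(1)}{\log(1/\eta)}.\tag{5.2}$$
For small $\delta$ we also have $\rho_\delta(X_l)=\rho(X_l)$ before $\zeta$, and $X(\zeta)\in(0,1)^d$.

We use (5.2) as follows. Let $F$ be a process of the above form and $t^*\le\tau$ a stopping time. Suppose that, for each fixed $\eta$:

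- before $t^*\wedge\zeta$, the drift of $F$ is at most $rF+o(1)$ for some bounded adapted $r\ge0$;
- $F(t^*)\ge-o(1)$ on $\{t^*<\zeta\}$;
- $F(\zeta)\ge-C$ on $\{\zeta\le t^*\}$, with $C$ as in Theorem (4.2).

Applying Dynkin's formula to $e^{-\int r}F$ gives $F(t)\ge-o(1)-C\,\mathbf P_{t,n}(\zeta\le\tau)$. Letting $\delta\to0$ and then $\eta\to0$, we conclude that
$$F(t)\ge-o(1),\tag{5.3}$$
uniformly on compact sets of initial beliefs.

*A drift inequality.* Fix $j$. If $j$ is active, let $t_j=\tau$ and $K(s)=K_j$. If $j$ is idle, let $t_j$ be the first time it is level with an active coordinate, or $\tau$ if that comes first, and let $K(s)=k(\varphi_s(\delta n_j))$. An idle coordinate does not jump before $t_j$, so in this case $K=k(X_j)$ on $[t,t_j]$.

In both cases $K$ is deterministic, Lipschitz and nonincreasing. Moreover, $k(\bar X)$ is nonincreasing, because $\bar X$ follows the flow between downward jumps. Thus
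$$K\ge k(X_j\wedge\bar X)\quad\text{on }[t,t_j].\tag{5.4}$$

Put $D_l=K\psi(X_l)-I_l$, and write $\psi_l$, $\rho_l$ and $R_l$ for the values of $\psi$, $\rho$ and $R_{\varepsilon_s}$ at $X_l(s)$. For active $l$, (4.3) shows that before $\zeta$ the drift of $D_l$ equals
$$\rho_lD_l-KR_l+K'\psi_l+\ell_l\,(1-K\Delta),\qquad\Delta=\frac{\psi(\bar X-\varepsilon_s)-\psi(\bar X)}{\varepsilon_s}.\tag{5.5}$$
Convexity gives
$$\frac1{k(\bar X)}\le\Delta\le\frac1{k(\bar X-\varepsilon_s)}.\tag{5.6}$$
We claim that, before $t_j\wedge\zeta$,
$$\text{drift of }D_j\ \le\ \rho_jD_j-KR_j+K'\psi_j.\tag{5.7}$$
For active $j$ this follows from (5.5), since $K\Delta\ge1$ by (5.4) and (5.6). For idle $j$ the drift is
$$\rho_jD_j-K\,(\rho\psi-b\psi')(X_j)+K'\psi_j,$$
and $\rho\psi-b\psi'\ge R_\varepsilon$ because $\psi$ is convex.

*Proof of 1.* Take $F=D_j$ and $t^*=t_j$. By (5.7) and (3.4), the drift of $F$ is at most $\rho_jF+o(1)$. Also $F(\zeta)\ge-I_j\ge-C$, and $F(\tau)\ge0$. For active $j$, (5.3) now gives the assertion.

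For idle $j$ we must also consider the event $t_j<\tau\wedge\zeta$. At that time $X_j=\bar X$, and $I_j=I_l$ for an active $l$ at the same level. The case just proved gives $F(t_j)\ge-o(1)$, so (5.3) applies again.

*Proof of 2.* Take $F=D_j-D_i$. If $j$ is active, let $t^*$ be the first time $i$ and $j$ are level, or $\tau$ if that comes first. If $j$ is idle, let $t^*=t_j$. Coordinates move one at a time and by one step, so $X_i>X_j$ before $t^*$.

The last term in the drift (5.5) of $D_i$ is nonnegative before $t^*$. Indeed, if $j$ is active, then $X_i>X_j\ge\bar X$, so $\ell_i=0$. If $j$ is idle and $\ell_i\ne0$, then $\bar X-\varepsilon_s=X_i-\varepsilon_s\ge X_j$, and (5.6) gives $K\Delta\le1$.

Since also $K'(\psi_j-\psi_i)\le0$, the drift of $F$ is at most
$$\rho_jD_j-\rho_iD_i-K(R_j-R_i).\tag{5.8}$$
We bound this in one of two ways. If $\rho_i\ge\rho_j$, write (5.8) as
$$\rho_iF-(\rho_i-\rho_j)D_j-K(R_j-R_i).$$
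Here $D_j\ge-o(1)$ by part 1 and (5.4), and $R_j-R_i\ge-o(1)$ by (3.4). If $\rho_j>\rho_i$, write it as
$$\rho_jF+(\rho_j-\rho_i)D_i-K(R_j-R_i).$$
Here $D_i\le K\psi_i$ because $I_i\ge0$, so the last two terms sum to at most $o(1)$ by (3.4). In either case,
$$\text{drift of }F\ \le\ (\rho_i\vee\rho_j)F+o(1).$$

It remains to check the terminal values of $F=K(\psi_j-\psi_i)-I_j+I_i$. If we stop at $\zeta$, then $F\ge-C$. If we stop at $\tau$, then $F\ge0$. If $j$ is active and we stop because it meets $i$, then $F=0$ by symmetry. Thus (5.3) proves the assertion for active $j$.

If $j$ is idle and we stop because it is level with an active $l$, then $I_j=I_l$, $K=k(\bar X)$ and $X_l\le X_i$. The assertion for the active pair $(i,l)$ gives $F(t^*)\ge-o(1)$. One more application of (5.3) completes the proof. □

The multiplier $K_j$ was chosen to yield exactly the inequality that dynamic programming requires. If $i$ is active and $j$ is idle, then $K_j=1/|\psi'(x_j)|$, and convexity gives
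$$K_j\big(\psi(x_j)-\psi(x_i)\big)\le x_i-x_j.$$
By part 2 of the theorem and symmetry, for every leading set $S$,
$$x_i+I_i\ \ge\ x_j+I_j-o(1),\qquad i\in S,\ j\notin S,\tag{5.9}$$
locally uniformly.

(5.10) **Theorem** *There is a function $w$ satisfying the hypotheses of Theorem (2.4).*

**Proof.** Regard $W$ as a function of $t$ and $z=\delta n$, and interpolate multilinearly in $z$. On a compact subset of $O$, and for small $\delta$, we have $\delta^2\gamma=a$. The second difference quotient of $W$ in $z_i$ is therefore $I_i/a$.

By Theorem (4.2) and (4.1), the function $W$, its time derivative and these second difference quotients are locally bounded, uniformly in $\delta$. A bounded function with locally bounded second difference quotients in a variable also has locally bounded first difference quotients in that variable. So the interpolations are locally equi-Lipschitz. Along a subsequence they converge locally uniformly on $O$ to a continuous function $w$, with $|w|\le C$ and $w(\tau,\cdot)=0$.

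Extend $\partial_tW$ and $x_i+I_i$ to be constant on lattice cells. Integration and summation by parts against test functions show that they converge locally weak-* to $\partial_tw$ and $A_i$. In particular, $\partial_tw$ and $\partial_i^2w$ are locally bounded. On compact subsets of $\mathcal M_S$, the set $S$ is leading for small $\delta$. The linear relations (4.1) and (5.9) therefore pass to the limit and give (2.5). □

## 6 The Optimal Strategy.

Theorems (2.4) and (5.10), together with (2.6), prove part 2 of Theorem (1.3). We now prove the other two parts.

Let $B^1,\dots,B^d$ be independent Brownian motions under $\mathbf P^0$. For $n\ge1$, define a switching strategy $T^n$ recursively, with observations $Y^n_i=B^i_{T^n_i}$ and beliefs $\pi^n$ given by (2.1). On each interval $[j/n,(j+1)/n)$, it pulls the $m$ arms whose beliefs are largest at time $j/n$, breaking ties by label.

(6.1) **Theorem** *The laws of $(Y^n,T^n)$ under $\mathbf P^0$ are tight, and every limit point is a strategy that follows the leaders. Moreover, $J_\tau(T^n)\to\sup_TJ_\tau(T)$ for every $\tau$.*

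**Proof.** Each $T^n_i$ is 1-Lipschitz, and the modulus of continuity of $Y_i^n$ is bounded by that of $B^i$. This gives tightness.

Let $(Y,T)$ be a limit point, with its natural filtration. All moments of $Y^n(t)$ are bounded uniformly in $n$, so $Y_i$ and $Y_iY_j-1_{\{i=j\}}T_i$ are martingales. Since $\mathcal U$ is closed and convex, $T$ has a progressively measurable derivative $u$ with values in $\mathcal U$. Thus the limit is a strategy.

By (2.1), beliefs are continuous functionals of $(Y,T)$. Because the allocations are uniformly Lipschitz, so is
$$\int_0^\tau M(\pi)\,dt-\int_0^\tau\pi\cdot dT.\tag{6.2}$$
For $T^n$, this nonnegative quantity is at most $2m\tau$ times the largest oscillation of a coordinate of $\pi^n$ over a subinterval of $[0,\tau]$ of length $1/n$. By tightness it tends to zero in probability. Hence (6.2) vanishes for the limit, which therefore follows the leaders.

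Finally, the density $\prod_i(p_i+q_i)$ is also a continuous functional of $(Y,T)$, since
$$q_i(t)=q_i(0)\exp\int_0^t(\beta e^{\xi_i}-\alpha)\,ds,\qquad p_i=e^{\xi_i}q_i.$$
Its second moment at time $\tau$ is at most $e^{\mu^2m\tau}$. So along any convergent subsequence, $J_\tau(T^n)$ tends to the reward of the limit strategy. That reward is maximal, by part 2 of Theorem (1.3). □

This proves part 1. For part 3, sufficiency follows from part 2 and (1.2).

For necessity, suppose that $T$ maximizes the discounted reward, and let $T^*$ follow the leaders. The functions $J_\tau(T)\le J_\tau(T^*)$ are continuous in $\tau$ and have the same integral in (1.2). They therefore coincide, and $T$ is optimal for every horizon.

Compare $T$, at horizon $t+s$, with the strategy that agrees with $T$ until time $t$ and thereafter pulls a fixed set of $m$ arms that were leading at time $t$. Since $|b|\le\kappa$ on $[0,1]$, equation (2.2) gives
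$$J_{t+s}(T)-J_t(T)\ \ge\ s\,\mathbf E\,M(\pi(t))-\tfrac12m\kappa s^2.$$
Dividing by $s$ and letting $s\downarrow0$, we get $\mathbf E[u(t)\cdot\pi(t)]\ge\mathbf E\,M(\pi(t))$ for almost every $t$. The reverse inequality holds pointwise, so $T$ follows the leaders. This completes the proof of Theorem (1.3). □
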